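# The Value of Memory in Reinforcement Learning with Trajectory Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When every reward is observed, a history-dependent policy can be replaced by a Markov policy that collects the same information at the same cost. Algorithms for trajectory feedback, which see only the sum of the rewards in an episode, have kept the restriction to Markov policies. We ask what this restriction costs. We give an MDP with horizon $H$ and a known model in which one bit of memory reduces the asymptotic regret by a factor $\Omega(H)$. In terms of the least-squares Gram matrix, no larger gap is possible. Our main result shows that a gap polynomial in $H$ can only come from exponentially rare events or exponentially many states. Every policy has the same occupancy measure as some distribution over deterministic Markov policies whose Gram matrix, up to an additive error $\varepsilon$, is smaller by a factor of at most $\exp(O(\sqrt{\log H\,\log\log(SH/\varepsilon)}))$, where $S$ is the number of states.

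## 1 Introduction

Reinforcement Learning (RL) relies on Markov policies in two ways. One of them is optimal, and they also suffice for collecting data. The second fact holds because the information in per-step observations depends only on how often each state-action pair is visited, and a Markov policy can reproduce the visit frequencies of any policy (Derman and Strauch 1966).

Efroni, Merlis, and Mannor (2021) introduced *trajectory feedback*, in which the agent sees its trajectory and only the total reward. A Markov policy is still optimal, and their algorithms play only such policies. The argument about data, however, no longer applies, because the information in a score depends on which pairs are visited *together*. Two examples illustrate this.

*(i) A service tests a small change to a recurring prompt, using a rating given at the end of each session. Showing the change $n$ times in one session costs as much as showing it once in each of $n$ sessions. Yet it gives $n$ times more information, since information is quadratic in the signal.*

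*(ii) A vehicle tests a new behavior along a road that most trips join near its end. To confine the test to the long trips, where it is informative, the controller must remember where it entered the road.*

In the first example, it is enough to toss a coin before the episode and then act without memory. In the second, the relevant coin is tossed by the environment, and the state forgets the outcome. We therefore ask: **under trajectory feedback, how much is lost by exploring with Markov policies, even when they are drawn at random in the best possible way?**

Section 2 sets up the model, and Section 3 expresses the question through Gram matrices. Section 4 shows that every agent with Markov policies and a worst-case regret guarantee can lose a factor $\Omega(H)$ in regret. Section 5 contains our main result, a second-moment version of the Derman–Strauch theorem. It shows that the loss in the Gram matrix is only $H^{o(1)}$ when the numbers of states and episodes are $\exp(H^{o(1)})$. Table 1 collects the results.

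| Result | Quantity compared | Loss without memory |
|---|---|---|
| Proposition 1 | Gram matrix | at most $H+1$ |
| Theorem 2 | Asymptotic regret | $\Omega(H)$ in some MDP |
| Theorem 3 | Gram matrix, up to $\varepsilon I$ | at most $\exp(O(\sqrt{\log H\log\log(SH/\varepsilon)}))$ |
| Proposition 4 | Gram matrix, up to $\varepsilon I$ | $\Omega(\min\{H,\log(1/\varepsilon)\})$ in some MDP |

*Table 1: Gram matrices are compared at equal occupancy measures, and hence at equal regret.*

## 2 Notations and Definitions

We consider an MDP with $S$ states, $A$ actions, transition kernel $P$ and horizon $H\ge2$. Given the trajectory, the rewards are independent, lie in $[0,1]$, and have means $r(s,a)$. The initial state $s_1$ is fixed unless stated otherwise.

A *policy* $\mu$ may randomize and may use all earlier states and actions of the episode. A *Markov* policy uses only the current state and time-step. A *Markov mixture* draws a deterministic Markov policy at random before the episode. A randomized Markov policy is a special case, since its actions can be drawn in advance.

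The occupancy measure of $\mu$ is $q^\mu_h(s,a)=\Pr_\mu\{s_h=s,a_h=a\}$. Its *Markovization* is the policy $\bar\pi(a\mid s,h)\propto q_h^\mu(s,a)$. By induction on $h$, $\bar\pi$ and $\mu$ have the same occupancy measure.

**Interaction model.** In episode $k\in[K]$, the agent plays a policy $\mu_k$. It observes the trajectory and its *score*, the sum of its $H$ rewards. The regret is $\mathrm R(K)=\sum_k(V_1^*(s_1)-V_1^{\mu_k}(s_1))$. A *Markov agent* plays only Markov policies, which it may choose at random using all previous episodes. Agents may know $K$.

**Notations.** We write $\preceq$ for the positive semidefinite order and $|\rho|$ for the total mass of a measure $\rho$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 From Occupancy Measures to Gram Matrices

Let $\hat d\in\mathbb R^{SA}$ count the visits to each state-action pair in one episode. Efroni et al. estimate $r$ by regressing the scores on these vectors. Their confidence sets are determined by $A_k=\lambda I+\sum_{l\le k}\hat d_l\hat d_l^T$. In expectation, a policy $\mu$ adds to this matrix its *Gram matrix*
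$$\Sigma_\mu=\mathbb E_\mu[\hat d\hat d^T].$$
The cost of $\mu$ thus depends on the first moment of $\hat d$, and its information on the second. Markovization preserves the former and can reduce the latter.

**Proposition 1 (Loss of Markovization).** *Every policy $\mu$ satisfies $\Sigma_\mu\preceq(H+1)\Sigma_{\bar\pi}$.*

*Proof.* Fix $\theta\in\mathbb R^{SA}$ and let $V$ be the value function of $\bar\pi$ for the reward $\theta$. Then $\theta^T\hat d=V_1(s_1)+\sum_h\delta_h$, where $\delta_h=\theta(s_h,a_h)+V_{h+1}(s_{h+1})-V_h(s_h)$. These $H+1$ terms are orthogonal under $\bar\pi$, and each has the same second moment under $\mu$ and $\bar\pi$. Apply the Cauchy–Schwarz inequality under $\mu$. ∎

This is a simple form of the change of trajectory measure lemma of Jia, Rakhlin, and Xie (2025). For $\bar\pi$, the factor is tight: take one state, draw one of two actions uniformly, and repeat it. That policy is already a Markov mixture, however, so the example does not show that memory is needed.

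**Relation to instance-dependent regret.** Suppose the score has Gaussian noise of variance $H$. One episode of $\mu$ then contributes $(r-r')^T\Sigma_\mu(r-r')/(2H)$ to the KL divergence between reward functions $r$ and $r'$. The program of Graves and Lai (1997) seeks the allocation of episodes with least regret that makes this divergence large for every alternative $r'$. By Proposition 1, restricting the program to Markov policies increases its value by a factor of at most $H+1$.

## 4 A Regret Separation with a Known Model

For $H\ge4$, let $\mathcal M_H$ have actions $\{0,1\}$ and states $c_1,\dots,c_H,s_\circ,s_\dagger$. Episodes start at $c_1$.

- From $c_h$ with $h<H$, the process moves to $c_{h+1}$ or to $s_\circ$, regardless of the action. The probabilities are chosen so that $s_\circ$ is first reached at step $h$ with probability $p_h=2^{h-H-1}$, for $2\le h\le H$.
- At $s_\circ$, action $1$ stays and action $0$ moves to $s_\dagger$.
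- The states $c_H$ and $s_\dagger$ are absorbing.

Let $r_\Delta$ be the Bernoulli reward function with
$$r_\Delta(s_\circ,0)=1,\qquad r_\Delta(s_\circ,1)=\tfrac12-\Delta,$$
and with $r_\Delta(s,0)=\frac12$ and $r_\Delta(s,1)=0$ for $s\ne s_\circ$. Always playing $0$ is optimal.

**Theorem 2 (Memory Can Save a Factor $H$).** *For every $H\ge4$ and all sufficiently small $\Delta>0$, the following hold in $\mathcal M_H$.*

1. *Consider a Markov agent that, on each reward function, has expected regret at most $K^{3/4}$ for all large $K$. On $r_\Delta$, it satisfies $\liminf_K\mathbb E[\mathrm R(K)]/\log K\ge cH/\Delta$.*
2. *There is an agent whose policies use one bit of memory and whose expected regret is $O(\log K)$ on each reward function. On $r_\Delta$, it satisfies $\limsup_K\mathbb E[\mathrm R(K)]/\log K\le17/\Delta$.*

*In both parts, the agent may depend on $P$ and $\Delta$.*

*Proof sketch.* Let $n=\hat d(s_\circ,1)$. An episode costs about $n\Delta$ and provides information about $n^2\Delta^2/H$. A policy with memory can stay only after the earliest arrival, so that $n\in\{0,H-2\}$. A Markov policy that keeps early arrivals at $s_\circ$ must also keep the much more frequent late ones. This forces
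$$\mathbb E[n^2]\le12\,\mathbb E[n]\qquad\text{for every Markov mixture.}\tag{1}$$
The full proof is in Appendix A.

The first part applies to all the algorithms of Efroni et al., and to any modification of them that keeps Markov policies and $\tilde O(\sqrt K)$ regret.

## 5 Replacing Memory by Markov Mixtures

The separation in Section 4 uses an event of probability about $2^{-H}$. We now show that, in MDPs of moderate size, events of exponentially small probability are necessary for any polynomial gap in the Gram matrix.

### 5.1 A Second-Moment Derman–Strauch Theorem

**Theorem 3 (Main Result).** *For every MDP, every policy $\mu$ and every $\varepsilon\in(0,1]$, there is a Markov mixture $\nu$ with $q^\nu=q^\mu$ and*
$$\Sigma_\mu\preceq\Gamma\,\Sigma_\nu+\varepsilon I,\qquad \Gamma=\exp\Big(C\sqrt{\log H\cdot\log\log(3SH/\varepsilon)}\Big).$$

One mixture serves all directions at once, and it has the same value as $\mu$ under every reward function. The dependence on $\varepsilon$ cannot be removed.

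**Proposition 4.** *Any factor $\Gamma$ for which the conclusion of Theorem 3 holds for all policies in $\mathcal M_H$ is at least $\frac1{24}\big(\min\{H,\lfloor\log_2(1/\varepsilon)\rfloor\}-2\big)$.*

*Proof.* Let $n=\min\{H,\lfloor\log_2(1/\varepsilon)\rfloor\}-2$, and assume $n\ge1$. Let $\mu$ play $0$, except that it stays $n$ times if it first reaches $s_\circ$ at step $H-n$. This event has probability $p=2^{-n-1}\ge2\varepsilon$. By (1), the diagonal entry of $(s_\circ,1)$ gives $pn^2\le12\Gamma pn+\varepsilon$. Hence $\Gamma\ge n/24$. ∎

For $H+2\le S\le\mathrm{poly}(H)$, the worst-case factor is therefore $H^{\Omega(1)}$ if and only if $\log(1/\varepsilon)=H^{\Omega(1)}$.

### 5.2 Merging Markov Policies

The central step concerns policies that remember only the state in which they started. Such a policy is a family of Markov policies, which may disagree wherever their trajectories meet.

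**Lemma 5 (Merging Lemma).** *Divide an interval $B$ of time-steps into $M\ge2$ consecutive windows. Consider the process that draws its first state $j$ from a distribution $m$ and then follows a randomized Markov policy $\pi^j$. Let $\mu_{j,w}$ be the measure, of mass $m_j$, that start $j$ induces on paths in window $w$. Let $J$ be a set of states, each with $m_j\ge e^{-L}$. There are measures $\gamma_{j,w}\le\mu_{j,w}$ such that:*

1. *$\sum_{j\in J}\sum_w|\mu_{j,w}-\gamma_{j,w}|\le60(L+1)\,m(J)$.*
2. *For each $w$, some Markov mixture started from $m$ has the same occupancy measure on $B$ as the process, and its path law on $w$ is at least $\frac1{72M^3}\sum_{j\in J}\gamma_{j,w}$.*

In other words, an average trajectory can be reproduced without memory in all but $O(L)$ windows, however large $M$ is. The proof (Appendix B) is a dichotomy. If the policies rarely meet in a window, a random subset of them can be run together. If they meet often, a random subset can take over the probability mass of the others. This lowers an entropy that starts at no more than $L$ per unit of mass.

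*Proof sketch of Theorem 3.* By duality, it suffices to compare second moments of a vector-valued return. We first choose one reward shaping under which the second moments that Markov mixtures attain on all dyadic intervals have a small sum. When two adjacent intervals are joined, the cross term depends only on the conditional mean of the second return. That mean can be realized by the policies of Lemma 5. Their good windows are controlled by Markov mixtures, and the $O(L)$ remaining windows by intervals that are $M$ times shorter. The total loss is $\mathrm{poly}(M)\cdot L^{O(\log H/\log M)}$, and we optimize over $M$. The full proof is in Appendix C.

### 5.3 Consequence for Least-Squares Estimation

**Corollary 6.** *Let an agent choose policies $\mu_1,\dots,\mu_K$ adaptively, with arbitrary initial states. In each episode, generate a second trajectory from the same initial state, using the mixture that Theorem 3 assigns to $\mu_k$ for $\varepsilon=1/K$. Let $A_k$ and $A_k'$ be the two least-squares matrices, with $\lambda=H^2\log(2SA/\delta)$. With probability at least $1-\delta$, we have $A_k\preceq7\Gamma A_k'$ for all $k\le K$.*

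The two sequences have the same expected regret, and every confidence width of the second is at most $\sqrt{7\Gamma}$ times that of the first. The proof is in Appendix D.

## 6 Discussion and Conclusions

Worst-case regret under trajectory feedback has been studied extensively since Efroni et al. (2021). Zhang et al. (2025) obtained asymptotically near-optimal bounds for stochastic rewards. Cohen et al. (2021), Lancewicki and Mansour (2025) and Levy et al. (2026) treated adversarial rewards. Du et al. (2025) optimize the Gram matrix over Markov mixtures, and Ito et al. (2025) obtain logarithmic regret in layered MDPs with Markov policies. Theorem 2 shows that, with time-independent rewards, such policies do not suffice for instance-optimal regret. Its proof uses the change of measure of Lai and Robbins (1985). The role of informative suboptimal actions is as in Lattimore and Szepesvári (2017).

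The closest result to Theorem 3 is the lemma of Jia, Rakhlin, and Xie (2025), which compares second moments of returns to those of a Markov policy at a cost polynomial in $H$. Ren and Xie (2026) prove sharp rates in the related offline setting. To our knowledge, no subpolynomial comparison was known. By the example after Proposition 1, Markovization cannot provide one.

Memory is known to help when the *objective* is nonlinear, as with variance (Mannor and Tsitsiklis 2011), logistic feedback (Chatterji et al. 2021) and single-trial entropy (Mutti, De Santi, and Restelli 2022). Here the objective is the ordinary expected return, and memory helps only with learning. Our dyadic recursion follows an idea of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005). Lemma 5 combines the classical argument that a maximal matching yields a vertex cover with an entropy potential.

Two questions remain open. First, Theorem 3 and Proposition 4 do not match, and the true factor may be polylogarithmic. Second, Theorem 3 is an existence result, and its mixture depends on $P$. We do not know whether such a mixture can be computed efficiently or found when the model is unknown.

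## References

- Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- Chatterji, N.; Pacchiano, A.; Bartlett, P.; and Jordan, M. 2021. On the theory of reinforcement learning with once-per-episode feedback. *NeurIPS*.
- Cohen, A.; Kaplan, H.; Koren, T.; and Mansour, Y. 2021. Online Markov decision processes with aggregate bandit feedback. *COLT*.
- Derman, C.; and Strauch, R. 1966. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37.
- Du, Y.; Winnicki, A.; Dalal, G.; Mannor, S.; and Srikant, R. 2025. Reinforcement learning with segment feedback. *ICML*.
- Efroni, Y.; Merlis, N.; and Mannor, S. 2021. Reinforcement learning with trajectory feedback. *AAAI*.
- Graves, T.; and Lai, T. L. 1997. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
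- Ito, S.; Jamieson, K.; Luo, H.; Maiti, A.; and Tsuchiya, T. 2025. Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback. *NeurIPS*.
- Jia, Z.; Rakhlin, A.; and Xie, T. 2025. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *ICML*.
- Lai, T. L.; and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Lancewicki, T.; and Mansour, Y. 2025. Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. arXiv:2502.04004.
- Lattimore, T.; and Szepesvári, C. 2017. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Levy, O.; Rosenberg, A.; Cohen, A.; and Mansour, Y. 2026. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
- Mannor, S.; and Tsitsiklis, J. 2011. Mean-variance optimization in Markov decision processes. *ICML*.
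- Maxwell, M.; and Woodroofe, M. 2000. Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28.
- Mutti, M.; De Santi, R.; and Restelli, M. 2022. The importance of non-Markovianity in maximum state entropy exploration. *ICML*.
- Peligrad, M.; and Utev, S. 2005. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33.
- Ren, X.; and Xie, T. 2026. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.
- Tropp, J. 2011. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
- Zhang, Z.; Chen, Y.; Lee, J.; Du, S.; and Wang, R. 2025. Minimax optimal regret bound for reinforcement learning with trajectory feedback. *ICML*.

## A Proof of Theorem 2

Expected regret is the expected sum of the gaps $V_h^*(s_h)-Q_h^*(s_h,a_h)$. Under $r_\Delta$, the pair $(s_\circ,1)$ has gap $\Delta$ before step $H$. Every other use of action $1$ has gap at least $1/2$, and we call it *costly*. We assume $\Delta\le H^{-2}$.

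### A.1 The Lower Bound

**Proof of (1).** Fix a deterministic Markov policy. Split the steps $h\ge2$ at which it stays at $s_\circ$ into maximal runs. In a run ending at step $b$, an arrival at step $b-i$ stays $i+1$ times. The run therefore contributes at most $p_b\sum_{i\ge0}2^{-i}(i+1)^2=12p_b$ to $\mathbb E[n^2]$, and at least $p_b$ to $\mathbb E[n]$. Sum over runs and average over policies.

**Information in one episode.** Let $r'$ equal $r_\Delta$, except that $r'(s_\circ,1)=\frac12+\Delta$. For a fixed trajectory, let $P_-$ and $P_+$ be the laws of its score under $r_\Delta$ and $r'$.

Suppose $n\ge1$ and no costly action is used. The score is then $1$ plus a sum of $H-1$ Bernoulli variables, of which $n$ are biased and the others are fair. Let $P_0$ be its law when all are fair. Placing the biased variables at uniformly random positions does not change the sum. For independent uniform $n$-subsets $T,T'$ of $[H-1]$, data processing therefore gives
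$$1+\chi^2(P_\pm\|P_0)\le\mathbb E(1+4\Delta^2)^{|T\cap T'|}=\sum_{i=0}^n(4\Delta^2)^i\frac{\binom ni^2}{\binom{H-1}i}\le e^{4\Delta^2n^2/(H-1)}.$$
Moreover, $P_+\ge(1-2\Delta)^HP_0\ge P_0/2$. Hence
$$\mathrm{KL}(P_-\|P_+)\le\chi^2(P_-\|P_+)\le4\chi^2(P_-\|P_0)+4\chi^2(P_+\|P_0)\le C\Delta^2n^2/H.$$
If a costly action is used, revealing all the rewards gives $\mathrm{KL}(P_-\|P_+)\le CH\Delta^2\le C\Delta/H$.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the whole interaction under $r_\Delta$ and $r'$. The chain rule and (1) give
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le C\frac\Delta H\,\mathbb E[\mathrm R(K)].\tag{2}$$

**Change of measure.** Let $E$ be the event that $(s_\circ,1)$ is used at most $K/16$ times and at least $K/8$ episodes reach $s_\circ$ before step $H$. Each episode does the latter with probability at least $1/4$, independently. Together with the regret assumption on $r_\Delta$, this gives $\mathbb P(E)\to1$.

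Under $r'$, leaving $s_\circ$ before step $H$ has gap at least $\Delta$. On $E$, this happens at least $K/16$ times, so $\mathbb P'(E)\le16K^{-1/4}/\Delta$ for large $K$. Therefore
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2\ge\big(\tfrac14-o(1)\big)\log K.$$
Combining this with (2) proves part 1.

### A.2 The Upper Bound

Let $\pi_0$ always play $0$. Let $\mu$ do the same, except that if it reaches $s_\circ$ at step $2$, it stays $H-2$ times. The agent runs two tests.

1. It plays each of $\mu$ and $\pi_0$ until it has $m=\lceil16\log K/(H\Delta^2)\rceil$ episodes that reach $s_\circ$ at step $2$. The mean scores of these episodes differ by $(H-2)(r(s_\circ,1)-r(s_\dagger,0))$. By Hoeffding's inequality, this estimates $r(s_\circ,1)-r(s_\dagger,0)$ with error below $\Delta/2$, except with probability $2/K$. The test passes if the estimate is at most $-\Delta/2$.
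2. For every state $s$, it repeatedly samples two fixed trajectories that differ only in one action taken at $s$. For $s_\circ$, it uses the action at step $H$. This estimates all differences $r(s,1)-r(s,0)$ with error below $1/4$, except with probability $1/K$. The expected number of episodes is at most $C_H\log K$, where $C_H$ depends only on $H$. The test passes if all estimates are at most $-1/4$.

If both tests pass, the agent plays $\pi_0$ in the remaining episodes. Otherwise, it runs UCB over the deterministic Markov policies, which has $O(\log K)$ expected regret on each instance (Auer, Cesa-Bianchi, and Fischer 2002).

If the estimates are accurate and both tests pass, then $r(s_\circ,1)<r(s_\dagger,0)$, and $r(s,1)<r(s,0)$ for all $s$. Backward induction shows that $\pi_0$ is then optimal. The expected regret is thus $O(\log K)$ on each reward function.

On $r_\Delta$, accurate estimates pass both tests. The expected regret is at most $m(H-2)\Delta+C_H\log K+O(1)$. Taking $\Delta\le1/C_H$ proves part 2. ∎

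## B Proof of the Merging Lemma

A *node* is a pair $x=(s,h)$. A path on an interval includes the state reached after its last action, whose node we call *terminal*.

A *flow* with source distribution $\rho$ is a nonnegative function $f(x,a)$ on the nonterminal nodes with the following property. The total $f(x)=\sum_af(x,a)$ equals $\rho$ at the first step, and equals the inflow $\sum_{y,a}f(y,a)P(x\mid y,a)$ at later steps. The inflow also defines $f(x)$ at terminal nodes. Occupancy measures are flows, and every flow is the occupancy measure of the Markov policy $f(x,a)/f(x)$.

### B.1 A Single Window

Let $\rho_j$ be measures on the states at the start of a window, with $\sum_j|\rho_j|=1$. Let $\mu_j$ be the path measure of $\pi^j$ started from $\rho_j$, let $f_j$ be its occupancy measure, and let $f=\sum_jf_j$. Write $\phi(t)=t\log t$.

**Lemma 7.** *There is a number $\kappa\ge0$ for which both of the following hold.*

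*(a) There are $\gamma_j\le\mu_j$ with $\sum_{j\in J}|\mu_j-\gamma_j|\le3\kappa$, and a Markov mixture with flow $f$ whose path law is at least $\frac1{72M^3}\sum_{j\in J}\gamma_j$.*

*(b) There is a random flow $f'$ with source $\sum_j\rho_j$, and a decomposition $\sum_j\rho_j'$ of its terminal measure into nonnegative measures, such that $\mathbb Ef'=f$, each $\mathbb E\rho_j'$ is the terminal measure of $\mu_j$, and*
$$\sum_{j\in J}\big(\mathbb E\phi(|\rho_j'|)-\phi(|\rho_j|)\big)\ge\frac\kappa{20}-\frac1M\sum_{j\in J}|\rho_j|.$$

*Proof.* Give the paths of $\mu_j$ the label $j$, and let $\mu$ be the resulting probability measure on labeled paths. A *prefix* is a labeled initial segment of positive measure that ends at a node. Full paths count as prefixes. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$.

**A greedy matching.** Consider all ordered pairs $(\sigma',\sigma)$ of prefixes that end at the same node, where the label of $\sigma$ is in $J$. We assign them weights $t(\sigma',\sigma)\ge0$. For a prefix $\tau$, define
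$$\mathrm{in}(\tau)=\sum_{\sigma\sqsubseteq\tau}\sum_{\sigma'}\frac{t(\sigma',\sigma)}{\mu(\sigma)},\qquad \mathrm{out}_j(\tau)=\sum_{\sigma'\sqsubseteq\tau}\ \sum_{\sigma\text{ labeled }j}\frac{t(\sigma',\sigma)}{\mu(\sigma')},$$
and let $\mathrm{out}=\sum_j\mathrm{out}_j$.

Start from zero weights and process the pairs in order of time. If $\sigma$ has label $j$, raise $t(\sigma',\sigma)$ until one of the constraints
$$\mathrm{in}(\sigma)\le M,\qquad\mathrm{out}_j(\sigma')\le1,\qquad\mathrm{out}(\sigma')\le M\tag{3}$$
is tight. Because of the processing order, these bounds hold for all prefixes. A tight constraint remains tight on every extension of its prefix.

Set $t_j=\int\mathrm{out}_j\,d\mu$ and $\kappa=\frac1M\sum_jt_j$. Counting the total weight in two ways gives
$$\int\mathrm{in}\,d\mu=\int\mathrm{out}\,d\mu=M\kappa.\tag{4}$$
In both parts below, each $j\in J$ is *selected* independently with probability $1/(2M)$.

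**Proof of (a).** Call a path *clean* if its label is in $J$ and it has $\mathrm{in}<M$ and $\mathrm{out}<M$. By (4), the other paths with labels in $J$ have mass at most $2\kappa$.

Let $R_j$ be the set of nodes on clean paths labeled $j$. One of the constraints (3) is tight for every pair, so any path that visits $R_j$ has $\mathrm{out}_j=1$ or $\mathrm{out}=M$. This has two consequences:

- A clean path visits fewer than $M$ of the sets $R_j$.
- By (4), the paths that visit $\bigcup_jR_j$ have mass at most $M\kappa$.

For a selected $j$, let $U_j$ consist of the nodes of $R_j$ that lie in no other selected $R_i$. For other $j$, let $U_j=\emptyset$. Set $U=\bigcup_jU_j$. A clean path labeled $j$ lies inside $U_j$ with probability at least $\frac1{2M}\cdot\frac12$.

Fix the selection and let $D=8M^2$. Let $u(x,a)$ be the $\mu$-probability of taking $a$ at $x$ without having visited $U$, including at $x$ itself. Define $u(x)$ in the same way, also for terminal nodes.

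We build a flow $g$ with the same source as $f$, forward in time, such that $u\le g\le(D+1)f$. By induction, the mass arriving at $x$ satisfies $u(x)\le g(x)\le(D+1)f(x)$, so it can be divided among the actions within these bounds. At $x\in U_j$, where $u$ vanishes, we first route the mass $\min\{g(x),Df_j(x)\}$ according to $\pi^j$. We route any remainder within the upper bound.

Call $x\in U_j$ *crowded* if $g(x)>Df_j(x)$. At the other nonterminal nodes of $U_j$, the Markov policy of $g$ can be taken to equal $\pi^j$. Let $\zeta_j(x)$ be the $\mu_j$-mass of prefixes that end at $x$, lie inside $U_j$, and contain a crowded node. We claim that
$$g(x)\ge D\,\zeta_j(x)\qquad\text{for all }x\in U_j.$$
For crowded $x$, this follows from $\zeta_j\le f_j$. For uncrowded $x$ at the first step, $\zeta_j(x)=0$. For the remaining $x$, we have $\zeta_j(x)=\sum_{y\in U_j}\sum_a\zeta_j(y)\pi^j(a\mid y)P(x\mid y,a)$. The routing rule and induction give $g(y,a)\ge D\zeta_j(y)\pi^j(a\mid y)$, which proves the claim.

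Since $g\ge u$ and $u$ vanishes on $U$, the terminal mass of $g$ on $U$ is at most $\mu(\text{visit }U)\le M\kappa$. The sets $U_j$ are disjoint. By the claim, the labeled paths that lie inside their own $U_j$ and contain a crowded node have total mass at most $M\kappa/D$.

Call a clean path labeled $j$ *good* if, with probability at least $1/(8M)$ over the selection, it lies inside $U_j$ and contains no crowded node. Any other clean path lies inside $U_j$ and contains a crowded node with probability at least $1/(8M)$. These other clean paths thus have mass at most $8M\cdot M\kappa/D=\kappa$. Let $\gamma_j$ be the restriction of $\mu_j$ to good paths.

Finally, draw the selection. With probability $1/(D+1)$, play the Markov policy of $g$. Otherwise, play that of the flow $((D+1)f-g)/D$. This mixture has flow $f$. Under the policy of $g$, a path inside $U_j$ with no crowded node has probability at least its $\mu_j$-mass, and it lies inside no other $U_i$. Since $8M(D+1)\le72M^3$, part (a) follows.

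**Proof of (b).** Given the selection, run the following process. It starts with label $j$ in state $s$ with probability $\rho_j(s)$, and it follows the policy of its current label. While it is *uncaptured* and its history is $\sigma'$, it tosses one coin for each selected $j$, in a fixed order, with success probability
$$\frac12\sum_{\sigma\text{ labeled }j}\frac{t(\sigma',\sigma)}{\mu(\sigma')}.$$
At the first success it is *captured*, and it keeps the label $j$ of that coin until the window ends.

The uncaptured flow with label $j$ is at most $f_j$. Since $\pi^j$ is Markov, mass captured through the pair $(\sigma',\sigma)$ continues with the conditional law of $\mu_j$ given $\sigma$. The captured flow with label $j$ at a node $x$ is therefore at most
$$\frac12\sum_{\tau\text{ labeled }j,\text{ ending at }x}\mu(\tau)\,\mathrm{in}(\tau)\le\frac M2f_j(x),$$
and it is zero unless $j$ is selected. Averaged over the selection, the flow with label $j$ is thus at most $\frac54f_j$, also at terminal nodes.

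With probability $4/5$, let $f'$ and $\rho_j'$ be the flow and the labeled terminal measures of this process, for a random selection. Otherwise, use five times the original flow and terminal measures minus four times the averaged ones. These are nonnegative and form a flow with the same source. The required expectations now hold exactly.

Condition on $j$ being selected. By (3), the success probabilities of the coins along any prefix have expected sum at most $\frac12(1+\frac M{2M})=\frac34$. Each coin is therefore reached uncaptured with probability at least $1/4$, and $j$ captures expected mass at least $t_j/8$. Consequently, on an event of probability $\frac2{5M}$, the conditional mean of $|\rho_j'|$ is at least $t_j/8$.

If $|\rho_j|=0$, then $t_j=0$ and $\rho_j'=0$. Otherwise, $Z=|\rho_j'|/|\rho_j|$ has mean one. Using $z\log z-z+1\ge\max\{0,z-2\}$, we get
$$\mathbb E\phi(|\rho_j'|)-\phi(|\rho_j|)=|\rho_j|\,\mathbb E[Z\log Z-Z+1]\ge\frac2{5M}\Big(\frac{t_j}8-2|\rho_j|\Big).$$
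Summing over $J$ proves (b). ∎

### B.2 Proof of Lemma 5

Let $\rho_j$ initially put mass $m_j$ on state $j$. Apply Lemma 7(b) to the windows in turn, using the random measures $\rho_j'$ as the input to the next window. Let $\kappa_w$ be the random value of $\kappa$ in window $w$. By induction, the expected path measure with label $j$ in window $w$ is $\mu_{j,w}$.

The inequalities in (b) telescope. Since $\phi\le0$ on $[0,1]$ and $-\phi(m_j)\le Lm_j$ for $j\in J$, they give
$$\sum_w\mathbb E\kappa_w\le20(L+1)\,m(J).$$
Let $\gamma_{j,w}$ be the expectation of the measure $\gamma_j$ that Lemma 7(a) provides in window $w$. Part 1 follows.

For part 2, draw the random flows of all windows before $w$ in advance, and play their Markov policies. Given these draws, the state at the start of $w$ has law $\sum_j\rho_j$. In window $w$, play the mixture from Lemma 7(a). After $w$, play the Markovization of the original process. The result is a Markov mixture with the required occupancy measure and path law. ∎

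## C Proof of Theorem 3

### C.1 Reduction to Vector-Valued Returns

Let $q=q^\mu$. The Markov mixtures with occupancy measure $q$ form a nonempty compact convex set. By the minimax theorem, it suffices to prove, for every $W\succeq0$ of trace one, that
$$\operatorname{tr}(W\Sigma_\mu)\le\Gamma\alpha+\varepsilon,\qquad\text{where }\ \alpha=\max_{\nu:\,q^\nu=q}\operatorname{tr}(W\Sigma_\nu).\tag{5}$$
Set $v_h(s,a)=W^{1/2}e_{s,a}$ and $G=\sum_hv_h(s_h,a_h)$. Then $\|v_h\|\le1$, and each trace in (5) equals $\mathbb E\|G\|^2$ under the corresponding policy. By adding steps with $v_h=0$, we may assume $H=2^N$. This changes only the constant in $\Gamma$.

A *block* is a dyadic interval of steps. For a block $B$, let $\mathcal P_B$ be the set of path laws on $B$ that policies can generate with occupancy measure $q$ on $B$. Let $\mathcal N_B$ be the set of Markov mixtures on $B$ with this occupancy measure. In both cases, the first state is drawn from $q$.

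A *shaping* is a family of vectors $V_h(s)$ with $\|V_h(s)\|\le H$ and $V_{H+1}=0$. For $B=\{h,\dots,h'-1\}$, define
$$G_B=\sum_{t\in B}v_t(s_t,a_t)+V_{h'}(s_{h'})-V_h(s_h),$$
$$\alpha_B=\max_{\mathcal N_B}\mathbb E\|G_B\|^2,\qquad F_B=\max_{\mathcal P_B}\mathbb E\|G_B\|^2.$$
The vectors $G_B$ add over adjacent intervals, and $\|G_B\|\le3H$. If $B$ is a single step, then $F_B=\alpha_B$.

### C.2 One Shaping for All Blocks

**Lemma 8.** *There is a shaping with $\|V_1(s_1)\|^2+\frac1{N+1}\sum_B\alpha_B\le\alpha$.*

*Proof.* Fix $\nu_B\in\mathcal N_B$ for every block. Starting at step $1$, choose uniformly among the blocks that begin at the current step. Play a fresh draw from its mixture, and repeat when the block ends. All these choices can be made in advance, so this procedure is a Markov mixture. Conditionally on the chosen blocks, its occupancy measure is $q$.

There are $N+1$ blocks that begin at step $1$. At each interior boundary, as many blocks begin as end. By induction on time, every block is therefore used with probability $1/(N+1)$.

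Let $V_h(s)$ be the expected remaining return when the procedure starts afresh at $(s,h)$. Then $G=V_1(s_1)+\sum_{B\text{ used}}G_B$, and the terms $G_B$ are martingale differences. Hence
$$\|V_1(s_1)\|^2+\frac1{N+1}\sum_B\mathbb E_{\nu_B}\|G_B\|^2=\mathbb E\|G\|^2\le\alpha.$$
The left side is convex in $V$ and affine in $(\nu_B)_B$, and both range over compact convex sets. The minimax theorem gives one shaping that works for all choices of $(\nu_B)_B$. ∎

We fix this shaping from now on.

### C.3 Bounding Conditional Means

**Lemma 9.** *Let $B$ be the second half of a block $B^+$, and split $B$ into $M\ge2$ equal blocks $w$. Fix a law in $\mathcal P_{B^+}$, and let $Y$ be the conditional mean of $G_B$ given the path on the first half. For every $L\ge1$,*
$$\mathbb E\|Y\|^2\le CL\Big(M^6\Big(\alpha_B+\sum_w\alpha_w\Big)+\sum_wF_w\Big)+18SH^2e^{-L}.$$

*Proof.* **Isolating a window.** Let $\nu\in\mathcal N_B$. Following $\nu$ for the first $l$ windows and $\bar\pi$ afterwards gives another element of $\mathcal N_B$. Under it, the return of each later window $w$ has second moment at most $\alpha_w$. By the triangle inequality, the return of the first $l$ windows has $L^2(\nu)$ norm at most $\sqrt{\alpha_B}+\sum_w\sqrt{\alpha_w}$. Subtracting consecutive prefixes gives
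$$\mathbb E_\nu\|G_w\|^2\le4(M+1)\Big(\alpha_B+\sum_{w'}\alpha_{w'}\Big)\qquad\text{for every }w.\tag{6}$$

**One history per state.** Let $m$ be the state distribution at the start of $B$. For each state $j$ with $m_j>0$, sample one first-half path, conditioned on ending at $j$. Let $\pi^j$ be the Markovization of the conditional law on $B$ given this path. Let $Y_j$ be the mean of $G_B$ under $\pi^j$ from $j$.

Markovization preserves means, so $\sum_jm_j\|Y_j\|^2$ has expectation $\mathbb E\|Y\|^2$ over the sampling. Likewise, the process of Lemma 5 for these policies has expected occupancy measure $q$.

**Grouping the states.** For $b=1,\dots,\lceil L\rceil$, set $y_b=3H2^{-b}$. Let $J_b$ contain the states with $m_j\ge e^{-L}$ and $y_b<\|Y_j\|\le2y_b$. The states in no group contribute at most $18SH^2e^{-L}$ to $\sum_jm_j\|Y_j\|^2$.

Apply Lemma 5 to $J_b$, obtaining measures $\gamma_{j,w}$ and mixtures $\nu_{b,w}$. Define
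$$X_b=\sum_{j\in J_b}\sum_w\int\|G_w\|^2d\gamma_{j,w},\qquad Z_b=\sum_{j\in J_b}\sum_w\int\|G_w\|^2d\mu_{j,w}.$$
We have $m_jY_j=\sum_w\int G_w\,d\mu_{j,w}$. Split each $\mu_{j,w}$ into $\gamma_{j,w}$ and the remainder, and apply the Cauchy–Schwarz inequality to each part:
$$y_b\,m(J_b)\le\sqrt{M\,m(J_b)X_b}+\sqrt{60(L+1)\,m(J_b)Z_b}.$$
It follows that
$$\sum_{j\in J_b}m_j\|Y_j\|^2\le4y_b^2\,m(J_b)\le8MX_b+480(L+1)Z_b.$$

**Averaging over the sampled histories.** The average of $\nu_{b,w}$ lies in $\mathcal N_B$. Part 2 of Lemma 5 and (6) therefore give $\mathbb EX_b\le CM^5(\alpha_B+\sum_w\alpha_w)$. The average of $\sum_j\mu_{j,w}$ lies in $\mathcal P_w$, so $\sum_b\mathbb EZ_b\le\sum_wF_w$. Summing over $b$ completes the proof. ∎

### C.4 The Recursion over Scales

Let $F_i$ be the sum of $F_B$ over the blocks of length $2^i$. Set $\bar\alpha=(N+1)\alpha$ and $L=\log(36SH^4/\varepsilon)$, so that $L\ge N$. By Lemma 8, $\sum_B\alpha_B\le\bar\alpha$. The Cauchy–Schwarz inequality gives $F_i\le2^iF_0\le2^i\bar\alpha$.

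For a block $B^+$ with halves $B'$ and $B$,
$$\mathbb E\|G_{B^+}\|^2=\mathbb E\|G_{B'}\|^2+\mathbb E\|G_B\|^2+2\,\mathbb E\langle G_{B'},Y\rangle.$$
Let $M=2^k$. Take a maximizing law on each block of length $2^{i+1}$, sum over these blocks, and apply the Cauchy–Schwarz inequality and Lemma 9. For a universal $C_1\ge1$ and all $k\le i<N$, we obtain
$$F_{i+1}\le F_i+2\sqrt{F_i\,(Q+C_1LF_{i-k})},\qquad Q=C_1LM^6\bar\alpha+18SH^3e^{-L}.\tag{7}$$

Let $\ell=\lceil\log_2(8C_1L^3)\rceil$. If $\ell>N$, Proposition 1 already gives (5), with a factor $H+1\le2^{1+\sqrt{\ell N}}$.

Otherwise, choose $k=\lceil\sqrt{\ell N}\rceil\le N$ and define $\beta$ by $1+\beta=2^{\ell/k}$. Then $\beta\ge1/k\ge1/L$, and hence
$$8C_1L(1+\beta)^{-k}\le\beta^2.$$
We claim that $F_i\le Q(1+\beta)^i$. For $i\le k$, this follows from $F_i\le M\bar\alpha\le Q$. For $i\ge k$, induction and (7) give
$$F_{i+1}\le Q(1+\beta)^i\Big(1+2\sqrt{2C_1L(1+\beta)^{-k}}\Big)\le Q(1+\beta)^{i+1}.$$

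Now $(1+\beta)^N\le2^{\sqrt{\ell N}}\le H$ and $L(N+1)\le2^\ell\le2^{\sqrt{\ell N}}$. Since $G=V_1(s_1)+G_{[H]}$, we conclude that
$$\mathbb E_\mu\|G\|^2\le2\alpha+2F_N\le C\,2^{8\sqrt{\ell N}}\alpha+36SH^4e^{-L}=C\,2^{8\sqrt{\ell N}}\alpha+\varepsilon.$$
As $\ell=O(\log\log(3SH/\varepsilon))$, this proves (5). ∎

## D Proof of Corollary 6

We use the following result of Tropp (2011). Let $X_l$ be adapted symmetric $d\times d$ matrices and let $U_l$ be predictable, with $\log\mathbb E_{l-1}e^{X_l}\preceq U_l$. Then $\operatorname{tr}\exp\big(\sum_{l\le k}(X_l-U_l)\big)$ is a supermartingale starting at $d$. By Ville's inequality, with probability at least $1-\delta/2$,
$$\sum_{l\le k}(X_l-U_l)\preceq\log(2d/\delta)\,I\qquad\text{for all }k.$$

If $0\preceq X\preceq I$, then $e^{\pm X}\preceq I+(e^{\pm1}-1)X$, and so $\log\mathbb Ee^{\pm X}\preceq(e^{\pm1}-1)\mathbb EX$. Apply this to $\hat d_l\hat d_l^T/H^2$, with the plus sign for the original trajectories and the minus sign for the second ones. Let $\nu_l$ be the mixture assigned to $\mu_l$. With probability at least $1-\delta$, for all $k$,
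$$A_k\preceq2\lambda I+2\sum_{l\le k}\Sigma_{\mu_l},\qquad\sum_{l\le k}\Sigma_{\nu_l}\preceq2A_k'.$$
Theorem 3 gives $\sum_{l\le k}\Sigma_{\mu_l}\preceq\Gamma\sum_{l\le k}\Sigma_{\nu_l}+I$ for $k\le K$. Since $A_k'\succeq\lambda I\succeq2I$, we get $A_k\preceq(4\Gamma+3)A_k'\preceq7\Gamma A_k'$. ∎
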